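# Small Dictionaries for Subspace-Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dictionary of unit vectors taken from $n$ subspaces of dimension at most $d$, whose principal angles have cosines at most $c<1$. You and Vidal gave two conditions, the PRC and the DRC, under which Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) represent every point of the union by atoms from its own subspace. We ask how many atoms are needed when the atoms may be chosen. For fixed $n$ and $c$, the PRC needs exponentially many in $d$, and so does OMP with uniformly sampled atoms. We show that polynomially many chosen atoms suffice for both algorithms, for every arrangement and every $c<1$. For OMP the degree of the polynomial is of order $\log n$, and this is optimal. As $c\to0$ with $n\approx c^{-2\tau}$, our bounds on the degree tend to $\tau-1$ and $\tau+1$. The same bounds hold for the DRC, which is therefore exponentially cheaper to satisfy than the PRC. Two subspaces need only $d$ atoms each, whereas for three subspaces the degree is unbounded as $c\to1$.

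## I. Introduction

Sparse representation based classification [2] labels a signal by writing it as a sparse combination of labeled training samples. When the classes are linear subspaces, the label is correct if the representation is *subspace-sparse*, that is, if it uses only atoms from the subspace containing the signal.

You and Vidal [1] studied when BP and OMP return such a representation for *every* signal of a subspace. Their principal recovery condition (PRC) compares the covering radius of the atoms in the subspace with the angle between the subspace and the other atoms. Their dual recovery condition (DRC) replaces the subspace in this comparison by finitely many dual points. Both hold once the subspaces are sampled densely enough, but dense sampling has a cost exponential in the dimension.

In this work we ask whether that cost is necessary: *given the subspaces, how small can a dictionary be if it is to work for all signals?*

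### A. Problem formulation

Let $n\ge2$ and $0<c<1$. An *$(n,d,c)$-arrangement* is a family of nonzero subspaces $\mathcal S_1,\dots,\mathcal S_n$ of some $\mathbb R^D$, of dimensions at most $d$, such that $|\langle x,y\rangle|\le c$ for unit vectors $x,y$ in different subspaces. A *dictionary* is a union $\mathcal A=\bigcup_i\mathcal A_i$, where $\mathcal A_i$ is a finite set of unit vectors spanning $\mathcal S_i$. Its *size* is $\max_i|\mathcal A_i|$.

We say that BP *succeeds* if, for every $i$ and every $b\in\mathcal S_i$, all its solutions are supported on $\mathcal A_i$. We say that OMP *succeeds* if for every such $b$ it selects only atoms of $\mathcal A_i$, however ties are broken. This is the criterion for OMP used in the proofs of [1].

Let $N_{\rm OMP}(n,d,c)$ be the least $N$ such that every $(n,d,c)$-arrangement has a dictionary of size at most $N$ on which OMP succeeds. Define $N_{\rm BP}$, $N_{\rm DRC}$ and $N_{\rm PRC}$ in the same way, imposing the conditions on every class. The implications proved in [1] give
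$$d\le N_{\rm BP}\le N_{\rm OMP}\le N_{\rm DRC}\le N_{\rm PRC}.$$

### B. Results and Contributions

The last quantity is exponential: $N_{\rm PRC}\ge\frac12\mathrm e^{c^2d/2}$ (Lemma 2). We know of no earlier subexponential bound on the other three.

Theorem 1 shows that $N_{\rm OMP}$, and hence $N_{\rm BP}$, is bounded by a polynomial in $d$ for all fixed $n$ and $c$. Theorem 2 shows the same for $N_{\rm DRC}$ when $c$ is below an absolute constant. Theorem 3 is a lower bound on $N_{\rm OMP}$. Together, they show that the degree is governed by
$$\tau=\frac{\log n}{2\log(1/c)}.$$
Precisely, if $\tau$ and $\varepsilon>0$ are fixed and $c$ is small enough, then for all large $d$,
$$d^{\,\tau-1-\varepsilon}\le N_{\rm OMP}\le N_{\rm DRC}\le d^{\,\tau+1+\varepsilon}.\tag{1}$$

Theorem 4 treats few classes. For two subspaces, $d$ atoms suffice at every angle. For three, $N_{\rm OMP}$ exceeds any prescribed power of $d$ at a sufficiently small constant angle.

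### C. Applications

In Section V we show that a sufficiently dense training set can be pruned to polynomial size while every signal remains correctly classified. We also obtain a lower bound on the complexity of polytopic Lyapunov functions for switched linear systems with a fixed stability margin.

## II. Background

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $P_i$ is the orthogonal projection onto $\mathcal S_i$. Thus $\|P_ix\|\le c\|x\|$ for $x\in\mathcal S_j$, $j\ne i$.

### A. Algorithms

Let $A$ be the matrix whose columns are the atoms. BP minimizes $\|x\|_1$ subject to $Ax=b$. OMP starts with the residual $b$ and repeatedly selects an atom having the largest absolute inner product with the residual. After each selection, the residual becomes the component of $b$ orthogonal to all selected atoms. The algorithm stops when the residual vanishes.

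### B. Geometric characterization of the dictionary

We use the objects of [1]. Let $\mathcal K_i=\operatorname{conv}(\pm\mathcal A_i)$. The *dual points* $\mathcal D_i$ are the vertices of the polar polytope
$$\mathcal K_i^o=\{v\in\mathcal S_i:\ |\langle a,v\rangle|\le1\text{ for all }a\in\mathcal A_i\}.$$
The *covering radius* $\gamma_i$ is the largest angle from a unit vector of $\mathcal S_i$ to the set $\pm\mathcal A_i$. By [1, Lemma 1], $1/\cos\gamma_i=\max_{v\in\mathcal D_i}\|v\|$. Writing $s(\cdot,\cdot)$ for the smallest angle between two sets, the two conditions are
$$\text{PRC: }\ \gamma_i<s(\mathcal A\setminus\mathcal A_i,\mathcal S_i),\qquad\text{DRC: }\ \gamma_i<s(\mathcal A\setminus\mathcal A_i,\mathcal D_i).$$

**Definition 1.** For each class, let
$$\nu_i=\max_{a\in\mathcal A\setminus\mathcal A_i}\ \max_{v\in\mathcal D_i}|\langle a,v\rangle|,\qquad\kappa_i=\frac{\max_{v\in\mathcal D_i}\|v\|}{\min_{v\in\mathcal D_i}\|v\|}.$$

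By the bipolar theorem, $\nu_i$ is the least $t$ such that $P_i\mathcal K_j\subseteq t\mathcal K_i$ for all $j\ne i$. It is proved in [1, Section III] that the PRC implies the DRC, that the DRC implies $\nu_i<1$, and that $\nu_i<1$ makes both algorithms succeed on $\mathcal S_i$. We use these facts in the following form; see also [3].

**Lemma 1.** *(a) OMP succeeds if and only if $\nu_i<1$ for all $i$. In that case BP succeeds, and*
$$P_i\mathcal K_j\subseteq\mathcal K_i\quad\text{for all }i,j.\tag{2}$$
*(b) If $\kappa_i\nu_i<1$, then the DRC holds for class $i$.*

The next lemma shows that neither covering nor uniform sampling can be economical.

**Lemma 2.** *Let $\mathcal S_1,\mathcal S_2$ have dimension $d$, with all principal cosines equal to $c$. The PRC requires $|\mathcal A_1|\ge\frac12\mathrm e^{c^2d/2}$. If $\mathcal A_1$ consists of $N$ uniformly distributed unit vectors, independent of $\mathcal A_2$, then OMP succeeds with probability at most $2N\mathrm e^{-c^2d/2}$.*

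Both lemmas are proved in Appendix A. We fix an orthonormal basis $\mathcal E_i$ of each $\mathcal S_i$. By the Cauchy–Schwarz inequality,
$$\{x\in\mathcal S_i:\|x\|\le d^{-1/2}\}\subseteq\operatorname{conv}(\pm\mathcal E_i).\tag{3}$$

## III. Dictionary Size: Upper Bounds

We first state the two upper bounds and then prove them separately.

### A. Main results

**Theorem 1.** *Every $(n,d,c)$-arrangement has a dictionary with $\nu_i<1-(1-c)^2/8$ for all $i$ and of size at most*
$$2d\left(\frac{33n}{1-c}\right)^{L},\qquad L=\left\lceil\frac{\log\big(24\sqrt d/(1-c)\big)}{\log\frac{1+c}{2c}}\right\rceil.\tag{4}$$
*Consequently, for fixed $n$ and $c$,*
$$N_{\rm BP}\le N_{\rm OMP}=O(d^{\alpha}),\qquad\alpha=1+\frac{\log\big(33n/(1-c)\big)}{2\log\frac{1+c}{2c}}.$$

**Theorem 2.** *If $c<1/160$, then*
$$N_{\rm DRC}(n,d,c)\le2d^{\,\alpha'}+3,\qquad\alpha'=1+\frac{\log n}{2\log\frac1{160c}}.$$

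The covering radius of a dictionary of polynomial size tends to $\pi/2$ as the dimension grows, so these dictionaries cover their subspaces very poorly. They work because $\mathcal K_i$ needs to be large only in the directions of the projected atoms of the other classes. The difficulty is that each atom added for this purpose creates new projections in turn. We have not optimized the numerical constants.

### B. Recovery by BP and OMP at any angle

A point inside the unit ball lies between two unit vectors on a line of any prescribed direction. We use one fixed direction in each class and restrict the displacements to a grid. New atoms then arise from old ones through finitely many contractions. After $O(\log d)$ generations they are so close to existing atoms that (3) absorbs the difference.

*1) The construction.* Put
$$\mu=\frac{1+c}2,\qquad q=\frac c\mu,\qquad\eta=\frac{1-c}8,\qquad\Theta=\eta\mathbb Z\cap[-2,2].$$
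Then $q\le\mu=1-4\eta$ and $|\Theta|\le33/(1-c)$. The integer $L$ in (4) satisfies $3q^L\le\eta/\sqrt d$.

Fix $e_i\in\mathcal E_i$, and for $t\in\Theta$ define
$$\phi_{i,t}(x)=\mu^{-1}P_ix+te_i.$$
This map is $q$-Lipschitz on each $\mathcal S_j$ with $j\ne i$. Let
$$\Omega_i^0=\mathcal E_i\cup\{0\},\qquad\Omega_i^{k+1}=\{\phi_{i,t}(x):t\in\Theta,\ x\in\Omega_j^k,\ j\ne i\},$$
and let $\Omega_i=\bigcup_{k=0}^L\Omega_i^k$. The dictionary is
$$\mathcal A_i=\{x/\|x\|:\ x\in\Omega_i,\ 1-2\eta\le\|x\|\le1+\eta\}.$$
Note that $\mathcal E_i\subseteq\mathcal A_i$.

**Lemma 3.** *Every point of $\Omega_i^{k+1}$ is within distance $3q^k$ of a point of $\Omega_i^k$.*

*Proof.* Points of $\Omega_i^1$ have norm at most $q+2\le3$, and $0\in\Omega_i^0$. This is the case $k=0$. If $x\in\Omega_j^{k+1}$ is within $3q^k$ of $x'\in\Omega_j^k$ and $i\ne j$, then $\phi_{i,t}(x)$ is within $3q^{k+1}$ of $\phi_{i,t}(x')\in\Omega_i^{k+1}$. The claim follows by induction. ∎

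*2) Proof of Theorem 1.* We have
$$|\mathcal A_i|\le(d+1)\sum_{k=0}^L\big((n-1)|\Theta|\big)^k\le2d\,(n|\Theta|)^L,$$
which gives (4).

Let $a=x/\|x\|\in\mathcal A_j$, where $x\in\Omega_j^k$, $k\le L$ and $1-2\eta\le\|x\|\le1+\eta$. For $i\ne j$, put $y=\mu^{-1}P_ix$. Then $\|y\|\le q(1+\eta)\le1$.

Let $t_-$ and $t_+$ be the smallest and the largest $t\in\eta\mathbb Z$ for which $\|y+te_i\|\le1$. Then $-2\le t_-\le0\le t_+\le2$. The points $x_\pm=y+t_\pm e_i$ belong to $\Omega_i^{k+1}$, their norms lie in $[1-\eta,1]$, and $y$ lies on the segment between them.

There are points $\tilde x_\pm\in\Omega_i$ with $\|x_\pm-\tilde x_\pm\|\le\eta/\sqrt d$. Indeed, we take $\tilde x_\pm=x_\pm$ if $k<L$, and we use Lemma 3 if $k=L$. Their norms lie in $[1-2\eta,1+\eta]$, so they normalize to atoms, and $\tilde x_\pm\in(1+\eta)\mathcal K_i$. By (3), $x_\pm-\tilde x_\pm\in\eta\mathcal K_i$. Hence $x_\pm$, and therefore $y$, belong to $(1+2\eta)\mathcal K_i$. Since $P_ia=\mu y/\|x\|$,
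$$\nu_i\le\frac{(1-4\eta)(1+2\eta)}{1-2\eta}=1-\frac{8\eta^2}{1-2\eta}<1-\frac{(1-c)^2}8.$$
Lemma 1(a) completes the proof. ∎

### C. The DRC result

The preceding construction gives no useful control of $\kappa_i$. The next lemma shows that the lengths of all dual points can be made comparable by a bounded distortion of the polytope.

**Lemma 4.** *Let $\mathcal Y$ be a finite subset of the unit ball of a subspace $\mathcal S$, containing an orthonormal basis of $\mathcal S$, and let $\mathcal C=\operatorname{conv}(\pm\mathcal Y)$. There is a set of at most $2|\mathcal Y|+3$ unit vectors of $\mathcal S$ whose symmetric convex hull $\mathcal K$ satisfies*
$$\tfrac16\,\mathcal C\subseteq\mathcal K\subseteq7\mathcal C,$$
*and whose dual points have lengths within a factor $3.7$ of one another.*

The proof, in Appendix B, tilts three coplanar atoms slightly toward a direction in which $\mathcal C$ is thin, and makes all other atoms orthogonal to these three. A sum of three signs is never zero, and this forces every dual point to have a large component in the thin direction.

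*Proof of Theorem 2.* Put $q=160c<1$ and $L=\lfloor\log d/(2\log(1/q))\rfloor$. Define
$$\mathcal Y_i^0=\mathcal E_i,\qquad\mathcal Y_i^{k+1}=\bigcup_{j\ne i}160P_i\mathcal Y_j^k,\qquad\mathcal Y_i=\bigcup_{k=0}^L\mathcal Y_i^k,$$
and let $\mathcal C_i=\operatorname{conv}(\pm\mathcal Y_i)$. Then $|\mathcal Y_i|\le d\,n^L\le d^{\alpha'}$.

Points of $\mathcal Y_i^k$ have norm at most $q^k$. Since $q^{L+1}\le d^{-1/2}$, (3) gives $\mathcal Y_i^{L+1}\subseteq\mathcal C_i$. Therefore $160P_i\mathcal C_j\subseteq\mathcal C_i$ for $j\ne i$.

Let $\mathcal A_i$ be the set obtained from $\mathcal Y_i$ by Lemma 4. For $j\ne i$,
$$P_i\mathcal K_j\subseteq7P_i\mathcal C_j\subseteq\tfrac7{160}\mathcal C_i\subseteq\tfrac{42}{160}\mathcal K_i.$$
Thus $\kappa_i\nu_i\le3.7\cdot42/160<1$, and Lemma 1(b) applies. ∎

## IV. Dictionary Size: Lower Bounds

We now show that the growth of the degree cannot be avoided by any choice of atoms.

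### A. Main results

**Theorem 3.** *For fixed $n\ge150$ and $0<c<1$, as $d\to\infty$,*
$$N_{\rm OMP}(n,d,c)\ge d^{\,\beta-o(1)},\qquad\beta=\frac{\log\lfloor n/3\rfloor}{2\log(350/c)}-1.$$

**Corollary 1.** *(a) For each $c$ there are constants $C_1,C_2>0$ such that, for every $n\ge2$ and all sufficiently large $d$,*
$$d^{\,C_1\log n}\le N_{\rm OMP}(n,d,c)\le d^{\,C_2\log n}.$$
*(b) Fix $\tau,\varepsilon>0$. If $c$ is sufficiently small and $n=\lceil c^{-2\tau}\rceil$, then (1) holds for all sufficiently large $d$.*

*Proof.* Part (a) follows from Theorems 1 and 3, using $N_{\rm OMP}\ge d$ for bounded $n$. In part (b), $\alpha'\to\tau+1$ and $\beta\to\tau-1$ as $c\to0$. ∎

**Theorem 4.** *(a) $N_{\rm DRC}(2,d,c)=d$ for every $c<1$.*

*(b) For every $t>0$ there is a $c<1$ such that $N_{\rm OMP}(3,d,c)\ge d^{\,t}$ for all sufficiently large $d$.*

The lower bounds use only (2). They therefore hold for any tie-breaking rule. They also hold if OMP is only required to reach an exact subspace-sparse representation within $\dim\mathcal S_i$ iterations. Indeed, when (2) fails, the first selection is wrong on a nonempty open subset of some $\mathcal S_i$, and a generic signal in that subset needs $\dim\mathcal S_i$ atoms of its own class.

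### B. Geometric interpretations

The following informal count explains the exponent. Project one atom along all sequences of $L$ classes. This gives about $n^L$ vectors, and by (2) the polytopes contain all of them. For a suitable arrangement they have length about $c^L$, and their directions behave like random ones. Each direction needs an atom with which it has correlation about $c^L$. As long as $c^L$ is well above $d^{-1/2}$, one atom can serve only about $c^{-2L}$ directions. So about $(nc^2)^L$ atoms are needed, which is $d^{\tau-1}$ when $c^L\approx d^{-1/2}$.

The atoms are chosen after the arrangement, so a proof must control all starting atoms and all serving atoms at once. We do this through spectral norms.

### C. Roadmap of proof

*1) Matrices with incoherent products.* For matrices $T_1,\dots,T_m$ and a word $w\in[m]^L$, write $T_w=T_{w_1}\cdots T_{w_L}$. The following lemma is proved in Appendix C.

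**Lemma 5.** *Let $m\ge50$ and $k,L,p\ge1$ be integers with $kL\log(3m)\le p/2$. There are real $2p\times2p$ matrices $T_1,\dots,T_m$ such that:*

*(i) $\|T_j\|\le1$ for all $j$;*

*(ii) $\sum_j\|T_jx\|^2\ge\frac m{64}\|x\|^2$ for all $x$;*

*(iii) $\big\|\sum_{w\in W}\sigma_wT_w\big\|\le\mathrm e^L\sqrt k$ for every $W\subseteq[m]^L$ with $|W|\le k$ and all signs $\sigma_w$.*

*2) A lower bound for invariant polytopes.*

**Theorem 5.** *Let $m\ge50$, $0<\lambda\le1$, $\Gamma=175/\lambda$, $L\ge1$ and $p\ge10\,\Gamma^{2L}L\log(3m)$. There are real $2p\times2p$ matrices $T_1,\dots,T_m$ of norm at most one with the following property. If $\mathcal Y$ is finite, $\mathcal K=\operatorname{conv}(\pm\mathcal Y)\ne\{0\}$, and $\lambda T_j\mathcal K\subseteq\mathcal K$ for all $j$, then*
$$|\mathcal Y|\ge\tfrac15(m/\Gamma^2)^L.$$
*For fixed $m,\lambda$ and $p\to\infty$, the largest admissible $L$ gives*
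$$|\mathcal Y|\ge p^{\frac{\log m}{2\log\Gamma}-1-o(1)}.\tag{5}$$

*Proof.* Apply Lemma 5 with $k=\lceil4\Gamma^{2L}\rceil\le5\Gamma^{2L}$. Rescale $\mathcal Y$ so that a longest element $a$ has norm one, and put $x_w=T_wa$ for $w\in[m]^L$.

Since $\lambda^Lx_w\in\mathcal K$, there are $y_w\in\mathcal Y$ and a sign $\sigma_w$ with $\sigma_w\langle y_w,x_w\rangle\ge\lambda^L\|x_w\|^2$. Summing and applying (ii) $L$ times gives
$$\sum_w\sigma_w\langle y_w,x_w\rangle\ge(\lambda m/64)^L.$$

Group the words according to $y_w$, and split each group into as few pieces of cardinality at most $k$ as possible. There are at most $|\mathcal Y|+m^L/k$ pieces. By (iii), a piece $W$ with common vector $y$ contributes
$$\Big\langle y,\sum_{w\in W}\sigma_wT_wa\Big\rangle\le\mathrm e^L\sqrt k.$$
Because $64\mathrm e<175$, we obtain
$$(m/\Gamma)^L\le|\mathcal Y|\sqrt k+\frac{m^L}{\sqrt k}\le\sqrt5\,\Gamma^L|\mathcal Y|+\tfrac12(m/\Gamma)^L.$$
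This proves the first bound. The largest admissible $L$ is $(1-o(1))\log p/(2\log\Gamma)$, which gives (5). ∎

*3) Final proof of Theorem 3.* Let $m=\lfloor n/3\rfloor$, $p=\lfloor d/2\rfloor$ and $\lambda=c/2$, and take the matrices giving (5). We realize them as projections between subspaces.

Index $3m$ classes by $(\ell,j)\in\mathbb Z_3\times[m]$. The ambient space is an orthogonal sum of copies of $\mathbb R^{2p}$: three shared blocks indexed by $\mathbb Z_3$, and one private block for each class. Define $U_{\ell,j}x$ to be zero except for the following components:

- $\sqrt\lambda\,x$ in shared block $\ell$;
- $\sqrt\lambda\,T_j^\top x$ in shared block $\ell-1$;
- $(I-\lambda I-\lambda T_jT_j^\top)^{1/2}x$ in the private block of $(\ell,j)$.

The square root exists since $2\lambda<1$, and each $U_{\ell,j}$ is an isometry. Moreover,
$$U_{\ell+1,j}^\top U_{\ell,i}=\lambda T_j\ \text{ for all }i,j,\qquad U_{\ell,j}^\top U_{\ell,i}=\lambda(I+T_jT_i^\top)\ \text{ for }i\ne j.$$
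Up to transposition, these formulas cover all pairs of distinct classes, and all these matrices have norm at most $c$. The ranges of the $U_{\ell,j}$, together with at most two additional orthogonal lines, thus form an $(n,d,c)$-arrangement.

Suppose that a dictionary of size $N$ satisfies (2). Let $\mathcal Y=\bigcup_{\ell,j}U_{\ell,j}^\top\mathcal A_{\ell,j}$. Projecting an atom $U_{\ell,i}y$ onto class $(\ell+1,j)$ shows that $\lambda T_jy\in\operatorname{conv}(\pm\mathcal Y)$, for all $y\in\mathcal Y$ and all $j$. Since $|\mathcal Y|\le3mN$ and $\Gamma=350/c$, the result follows from (5). ∎

Theorem 4(b) also follows from Theorem 5, once $m$ matrices are encoded in just three subspaces. The details are in Appendix C.

## V. Applications

### A. Sparse Classification

The dictionary of Theorem 1 is explicit. For fixed $n$ and $c$, it is computed from bases of the subspaces in a number of operations polynomial in $d$ and $D$. Its margin also allows the atoms to be taken from existing training data.

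**Theorem 6.** *In an $(n,d,c)$-arrangement, let $\mathcal T_i\subseteq\mathcal S_i$ be sets of unit vectors. Suppose that every unit vector of $\mathcal S_i$ is within distance $(1-c)^2/(16\sqrt d)$ of $\pm\mathcal T_i$. Then there are subsets $\mathcal A_i'\subseteq\mathcal T_i$, of cardinality at most (4), with which BP and OMP correctly classify every nonzero point of $\bigcup_i\mathcal S_i$.*

*Proof.* Put $\epsilon=(1-c)^2/16$. Replace each atom $a$ of Theorem 1 by a signed training point $a'$ of its class with $\|a-a'\|\le\epsilon/\sqrt d$. Signs do not affect either algorithm.

By (3), the support function of $\mathcal K_i$ is at least $d^{-1/2}$ on unit vectors of $\mathcal S_i$. The replacement changes it by at most $\epsilon d^{-1/2}$, so $\mathcal K_i'\supseteq(1-\epsilon)\mathcal K_i$. For an atom of another class, (3) also gives $P_ia'\in(\nu_i+\epsilon)\mathcal K_i$. Hence $\nu_i'\le(\nu_i+\epsilon)/(1-\epsilon)$, which is less than one because $\nu_i<1-2\epsilon$. ∎

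### B. Polytopic Lyapunov Functions

A norm $V(x)=\max_{y\in\mathcal Y}|\langle y,x\rangle|$ certifies the stability of a switched system with matrices $M_1,\dots,M_m$ if $V(M_jx)\le V(x)$ for all $x$ and $j$.

**Theorem 7.** *Fix $m\ge50$ and $0<\lambda<1$. For even $d\to\infty$, there are $m$ real $d\times d$ matrices of norm at most $\lambda$ for which every such certificate has*
$$|\mathcal Y|\ge d^{\frac{\log m}{2\log(175/\lambda)}-1-o(1)}.$$

*Proof.* The condition on $V$ says that $\operatorname{conv}(\pm\mathcal Y)$ is invariant under every $M_j^\top$. Take $M_j=\lambda T_j^\top$ in Theorem 5. ∎

For any $m$ matrices of norm at most $\lambda$, truncating the orbit of a basis as in the proof of Theorem 2 gives a certificate with $|\mathcal Y|\le d^{1+\log(m+1)/(2\log(1/\lambda))}$. Thus this standard construction has a nearly optimal exponent when $\lambda$ is small and $\log m/\log(1/\lambda)$ is large.

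## VI. Related Works and Future Directions

### A. Related works and comparison

The closest works are [1] and its continuation by Robinson, Vidal and You [3]. The latter proves that the condition $\nu_i<1$ is equivalent to the residual condition for OMP, and gives a tight dual condition for BP. Kaba et al. [4] characterize recovery by BP through a nullspace property. These results test a given dictionary, and do not show that a small dictionary can pass the test.

The angle condition of Elhamifar and Vidal [5] is satisfied by orthonormal bases when $c<d^{-1/2}$. Soltanolkotabi and Candès [6] allow much larger affinities with random atoms, but their guarantee concerns the sampled points rather than all signals. For all signals and a fixed angle, the general bound available from these works comes from covering the spheres and is exponential in $d$. Theorems 1 and 2 replace it by a polynomial.

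Convex hulls of orbits are a standard tool for the joint spectral radius [8]. The trade-off between $m^L$ products and an accuracy factor $d^{1/(2L)}$ is also familiar there [9], [10]. The sets $\mathcal C_i$ in Section III-C are an instance of these ideas, and Lemma 3 is the usual contraction argument for iterated function systems [12]. The additional issues in our upper bounds are that all atoms must have unit norm and, for the DRC, that the lengths of the dual points must be controlled.

Ahmadi and Jungers [11] showed that polytopic Lyapunov functions can need arbitrarily many facets in a fixed dimension, using systems that approach instability. Theorem 7 concerns a fixed margin and a growing dimension.

Two further ideas are borrowed. The moment comparison in Lemma 5 is a Gaussian matrix version of the reduction to a single element in the strong Haagerup inequality of Kemp and Speicher [13]. The encoding of a chain of projections by two subspaces with widely separated angles, used for Theorem 4(b), is due to Paszkiewicz [14] and Kopecká and Müller [15]; see [16, Lemma 2.2].

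### B. Future directions

Three questions are left open. First, the exponents in (1) differ by two, and we have not determined the exact value. Second, we do not know whether the DRC can be satisfied with polynomially many atoms for every $c<1$.

Third, our only lower bound on $N_{\rm BP}$ is $d$. The subspaces constructed for Theorems 3 and 4(b) are linearly independent, so BP succeeds on them with arbitrary bases [5]. On such subspaces, OMP with no limit on its iterations also ends with a subspace-sparse vector [7], because wrongly selected atoms receive zero coefficients. Our examples thus separate BP from correct selection by OMP by an arbitrarily large power of $d$. It remains to decide whether other arrangements force a large degree for BP as well.

## VII. Conclusion

Subspace-sparse recovery of all signals does not require the atoms to cover their subspaces. For a fixed number of classes at a fixed angle, polynomially many chosen atoms suffice for BP and OMP, and for OMP the degree is of order $\log n$. For well-separated subspaces the DRC attains the optimal degree up to an additive constant, while the PRC requires exponentially many atoms.

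## Appendix A. Proof of Lemmas in Section II

### A. Proof of Lemma 1

If $\nu_i<1$ for all $i$, both algorithms succeed by [1], and (2) follows from the description of $\nu_i$ after Definition 1. Conversely, suppose that $|\langle a,v\rangle|\ge1$ for some $a\notin\mathcal A_i$ and $v\in\mathcal D_i$. Every atom of $\mathcal A_i$ has absolute inner product at most one with $v$. On the signal $v$, OMP can therefore begin with an atom of another class. This proves (a).

For (b),
$$\cos s(\mathcal A\setminus\mathcal A_i,\mathcal D_i)\le\frac{\nu_i}{\min_{v\in\mathcal D_i}\|v\|}=\kappa_i\nu_i\cos\gamma_i<\cos\gamma_i.\qquad∎$$

### B. Proof of Lemma 2

For a fixed unit vector $b$ and a uniform unit vector $x$ in $\mathbb R^d$, we have $\Pr(|\langle b,x\rangle|\ge c)\le2\mathrm e^{-c^2d/2}$ [17].

Every $a\in\mathcal A_2$ has $\|P_1a\|=c$, so the PRC forces $\cos\gamma_1>c$. Every unit vector of $\mathcal S_1$ then has absolute inner product at least $c$ with an atom of $\mathcal A_1$, and the union bound gives the first claim.

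For the second claim, fix $a\in\mathcal A_2$ and take $b=P_1a/c$. Since $\langle a,b\rangle=c$, success requires an atom of $\mathcal A_1$ whose absolute inner product with $b$ is at least $c$. The union bound applies again. ∎

## Appendix B. Proof of Lemma 4

If $\dim\mathcal S\le4$, take the orthonormal basis itself. Then $\mathcal K\subseteq\mathcal C\subseteq2\mathcal K$, and all dual points have the same length. Assume from now on that $\dim\mathcal S\ge5$.

*The atoms.* Let $z_1,z_2,z_3\in\mathcal Y$ be three of the basis vectors, and let $W$ be their orthogonal complement in $\mathcal S$. For $x\in\mathcal C$ we have $\sum_{k=1}^3|\langle x,z_k\rangle|\le\sqrt3$, so
$$P_W\mathcal C\subseteq(1+\sqrt3)\,\mathcal C\subseteq3\mathcal C.\tag{6}$$

Let $z_0$ minimize $\max_{x\in\mathcal C}|\langle x,z\rangle|$ over unit vectors $z\in W$, and let $r\in(0,1]$ be the minimum. Then $P_W\mathcal C$ contains the ball of radius $r$ in $W$. Put $W'=W\cap z_0^\perp$ and $\rho=r/2$. Choose unit vectors $u_1,u_2,u_3\in\operatorname{span}(z_1,z_2)$ with sum zero. The atoms are
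$$g_k=\sqrt{1-\rho^2}\,u_k+\rho z_0\qquad(k=1,2,3),\tag{7}$$
$$P_{W'}y\pm\sqrt{1-\|P_{W'}y\|^2}\;z_3\qquad(y\in\mathcal Y).\tag{8}$$
They have unit norm, and there are at most $2|\mathcal Y|+3$ of them.

*The dual points.* The atoms (7) form a basis of $\operatorname{span}(z_0,z_1,z_2)$. The atoms (8) span its orthogonal complement $W'\oplus\mathbb Rz_3$. Hence $\mathcal K^o$ is the product of the two polars, and each dual point is an orthogonal sum $v=v_1+v_2$ of a vertex of each.

The symmetric hull of (8) contains $z_3$ and $P_{W'}\mathcal C$. The latter contains the ball of radius $r$ in $W'$. Therefore
$$\|v_2\|^2\le1+\frac1{r^2}\le\frac1{2\rho^2}.$$

Write $v_1=u+tz_0$ with $u\in\operatorname{span}(z_1,z_2)$. As a vertex, it satisfies $\langle g_k,v_1\rangle=\sigma_k\in\{\pm1\}$ for all $k$. Summing gives $3\rho t=\sigma_1+\sigma_2+\sigma_3$. There are two cases.

- If the signs agree, then $|t|=1/\rho$ and $u=0$.
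- Otherwise $|t|=1/(3\rho)$ and $u=\frac{4\sigma_k}{3\sqrt{1-\rho^2}}u_k$, where $\sigma_k$ is the minority sign. Since $\rho\le\frac12$, we have $\|u\|^2\le\frac{64}{27}\le\frac3{4\rho^2}$.

In both cases $1/(9\rho^2)\le\|v_1\|^2\le1/\rho^2$. Thus
$$\frac1{9\rho^2}\le\|v\|^2\le\frac3{2\rho^2},$$
and the lengths are within a factor $\sqrt{13.5}<3.7$.

*The inclusions.* For $x\in\mathcal C$ and a dual point $v$,
$$\langle x,v\rangle=\langle P_{W'}x,v_2\rangle+\langle x,z_3\rangle\langle z_3,v_2\rangle+\langle x,u\rangle+t\langle x,z_0\rangle\le1+1+2+\frac r\rho=6.$$
Hence $\mathcal C\subseteq6\mathcal K$.

Conversely, $P_{W'}y=P_Wy-\langle y,z_0\rangle z_0$, and both terms lie in $P_W\mathcal C$. By (6), the atoms (8) lie in $6\mathcal C+\mathcal C=7\mathcal C$. Also $u_k\in\sqrt2\,\mathcal C$ and $\rho z_0\in P_W\mathcal C\subseteq3\mathcal C$, so the atoms (7) lie in $7\mathcal C$. ∎

## Appendix C. Proofs for Section IV

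### A. Proof of Lemma 5

Let $G_1,\dots,G_m$ be independent copies of $G=(X+\mathrm iY)/\sqrt{2p}$, where $X,Y$ are independent $p\times p$ matrices of independent standard real Gaussians. Let $T_j$ be $G_j/4$, viewed as a real operator on $\mathbb C^p=\mathbb R^{2p}$. This identification preserves products and norms. We show that (i)–(iii) hold together with positive probability. The hypothesis implies $p\ge10$, $L\le p$ and $m\le\mathrm e^{p/2}$.

We use three standard facts [18]. First, $\mathbb E\|X\|\le2\sqrt p$. Second, a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\mathrm e^{-t^2/(2K^2)}$. Third, the unit sphere of $\mathbb R^{2p}$ has an $\epsilon$-net of at most $(1+2/\epsilon)^{2p}$ points.

*Property (i).* We have $\mathbb E\|G\|\le2\sqrt2<3$, so $\Pr(\|G\|>3+t)\le\mathrm e^{-pt^2}$. Thus (i) fails with probability at most $m\mathrm e^{-p}\le\mathrm e^{-p/2}$. Integrating the tail gives $\mathbb E(\|G\|-3)_+^{2p}\le p!/p^p\le1$. By the inequalities of Minkowski and Jensen,
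$$\mathbb E\|G\|^u\le4^u\qquad(0<u\le2p).\tag{9}$$

*Property (ii).* For a fixed unit vector $x$, the variable $p\sum_j\|G_jx\|^2$ is a sum of $mp$ independent exponential variables of mean one. Chernoff's bound gives
$$\Pr\Big(\sum_j\|G_jx\|^2\le\frac m2\Big)\le(\sqrt{\mathrm e}/2)^{mp}\le\mathrm e^{-9.6p}.$$
Take a $\frac1{20}$-net with at most $41^{2p}\le\mathrm e^{7.5p}$ points. With probability at least $1-\mathrm e^{-2p}$, the sum exceeds $m/2$ on the whole net. If (i) also holds, the map $x\mapsto(G_jx)_j$ has norm at most $4\sqrt m$. Every unit vector $x$ then satisfies
$$\Big(\sum_j\|G_jx\|^2\Big)^{1/2}\ge\sqrt m\Big(\frac1{\sqrt2}-\frac4{20}\Big)\ge\frac{\sqrt m}2,$$
which is (ii).

*Property (iii).* Fix a nonzero real vector $\theta=(\theta_w)_{w\in[m]^L}$, and put $Z=\sum_w\theta_wG_w$. We claim that for every integer $h\ge1$,
$$\mathbb E\operatorname{tr}(ZZ^*)^h\le\|\theta\|^{2h}\;\mathbb E\operatorname{tr}\big(G^L(G^L)^*\big)^h.\tag{10}$$

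Expand the left side. Let $\mathbf w\in[m]^{hL}$ be the concatenation of the words from the $h$ factors $Z$, and let $\mathbf w'$ be that from the factors $Z^*$. The corresponding coefficient is $\zeta_{\mathbf w}\zeta_{\mathbf w'}$, where $\zeta=\theta^{\otimes h}$.

Wick's formula for complex Gaussians pairs each unconjugated entry with a conjugated one. The pairings are thus indexed by permutations $\pi$ of the $hL$ positions. A pairing contributes only if $\mathbf w'=\mathbf w\circ\pi$. Its contribution, summed over matrix indices, is then $p^{-hL}$ times the number of compatible index assignments. This is a number $\omega(\pi)\ge0$ that depends neither on the letters nor on $m$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}(ZZ^*)^h=\sum_\pi\omega(\pi)\sum_{\mathbf w}\zeta_{\mathbf w}\zeta_{\mathbf w\circ\pi}\le\|\theta\|^{2h}\sum_\pi\omega(\pi).$$
The same expansion with $m=1$ and $\theta=1$ identifies the last sum with the expectation on the right of (10). This proves the claim.

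Take $h=\lfloor p/L\rfloor$, so that $p\le2hL\le2p$. By (9) and (10),
$$\mathbb E\|Z\|^{2h}\le p\,4^{2hL}\|\theta\|^{2h}.$$
Markov's inequality gives
$$\Pr\Big(\Big\|\sum_w\theta_wT_w\Big\|>\mathrm e^L\|\theta\|\Big)\le p\,\mathrm e^{-2hL}\le p\,\mathrm e^{-p}.$$
The number of vectors $\theta$ with entries in $\{0,\pm1\}$ and at most $k$ nonzero entries is at most $(2m^L+1)^k\le(3m)^{kL}\le\mathrm e^{p/2}$. Hence (iii) fails with probability at most $p\,\mathrm e^{-p/2}$.

The total failure probability is at most $(p+1)\mathrm e^{-p/2}+\mathrm e^{-2p}<1$. ∎

### B. Proof of Theorem 4

*Part (a).* By the singular value decomposition, the two subspaces have orthonormal bases $(a_k)$ and $(a_l')$ with $\langle a_k,a_l'\rangle=0$ for $k\ne l$. Use these bases as the atoms. The dual points of each class are the signed sums of its basis vectors. So $\kappa_i=1$ and $\nu_i\le c$, and Lemma 1(b) applies. At least $d$ atoms are needed to span a subspace of dimension $d$.

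*Part (b).* Fix $m\ge50$ with $\log m/(2\log17500)-1>t$. Put $r=m+2$ and $p=\lfloor d/(4r)\rfloor$. Let $T_1,\dots,T_m$ be the matrices giving (5) for $\lambda=1/100$, and put $T_{m+1}=I$.

*Step 1: a chain of projections.* On $E=\mathbb R^{4p}$ define, for $1\le k\le r-1$,
$$H_k=\begin{pmatrix}0&T_k\\T_k^\top&0\end{pmatrix},\qquad R_k=\tfrac12I+\tfrac14H_k,\qquad B_k=R_k^{1/5^k}.$$
Set $B_0=0$ and $B_r=I$. The spectrum of $R_k$ lies in $[\frac14,\frac34]$, and $(\frac34)^5<\frac14$. It follows that $B_0\preceq B_1\preceq\dots\preceq B_r$.

We use the Naimark dilation of this chain. Let $F=E^r$, and define the isometry $V:E\to F$ by
$$Vx=\big((B_k-B_{k-1})^{1/2}x\big)_{k=1}^r.$$
If $Q_k$ is the projection of $F$ onto its first $k$ blocks, with $Q_0=0$, then $V^\top Q_kV=B_k$.

*Step 2: the three subspaces.* Choose an integer $M>2r$, depending only on $m$, such that
$$\big[(1-2r/M)(1-1/M)\big]^{-5^r}\le2.\tag{11}$$
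Put $\chi=\sqrt{1-1/M}$. Let $\Delta$ act on block $l$ of $F$ as the scalar $\exp(-\frac12M^{2(l-r)-1})$. Define isometries into $F\oplus F\oplus E$ by
$$U_1f=(f,0,0),\qquad U_2f=\big(\Delta f,(I-\Delta^2)^{1/2}f,0\big),\qquad U_3x=\big(\chi Vx,0,\sqrt{1-\chi^2}\,x\big).$$
Then $U_1^\top U_2=\Delta$, $U_1^\top U_3=\chi V$ and $U_2^\top U_3=\chi\Delta V$. The three ranges form a $(3,d,c)$-arrangement with $c=\max(\|\Delta\|,\chi)<1$. This value of $c$ does not depend on $d$.

*Step 3: recovering the matrices.* Suppose that a dictionary satisfies (2), and identify each $\mathcal K_i$ with $U_i^\top\mathcal K_i$. Then
$$\Delta^2\mathcal K_1\subseteq\mathcal K_1,\qquad\chi V\mathcal K_3\subseteq\mathcal K_1,\qquad\chi V^\top\mathcal K_1\subseteq\mathcal K_3.\tag{12}$$
Write $\|\cdot\|_{(i)}$ for the operator norm on the normed space with unit ball $\mathcal K_i$. Let $\Lambda=\max_k\|Q_k\|_{(1)}$, which is finite.

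For $1\le k\le r$, the operator $(\Delta^2)^{M^{2(r-k)}}$ acts on block $l$ as $\exp(-M^{2(l-k)-1})$. This scalar is within $1/M$ of one for $l\le k$, and within $1/M$ of zero for $l>k$. Therefore
$$Q_k=(\Delta^2)^{M^{2(r-k)}}+\sum_{l=1}^r\delta_{kl}(Q_l-Q_{l-1})$$
for some numbers $|\delta_{kl}|\le1/M$. By (12), $\Lambda\le1+2r\Lambda/M$, so $\Lambda\le(1-2r/M)^{-1}$.

Since $B_k=V^\top Q_kV$, (12) also gives $\|B_k\|_{(3)}\le\Lambda/\chi^2$. Now $R_k=B_k^{5^k}$, so (11) yields $\|R_k\|_{(3)}\le2$. As $H_k=4R_k-2I$, we get $\|H_k\|_{(3)}\le10$. Consequently, for $j\le m$, the operator
$$H_jH_{m+1}=\begin{pmatrix}T_j&0\\0&T_j^\top\end{pmatrix}$$
maps $\mathcal K_3$ into $100\,\mathcal K_3$.

The projection of $\mathcal K_3$ onto the first $2p$ coordinates is therefore invariant under every $T_j/100$. It is nonzero, and it is the symmetric hull of at most $|\mathcal A_3|$ points. By (5) and the choice of $m$, $|\mathcal A_3|\ge d^{\,t}$ for all sufficiently large $d$. ∎
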